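# Nearly Linear Communication for Varying Coefficient Mixed-Effects Models: One-Round Estimation, Theory, and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Origin–destination flows are often modeled by Varying Coefficient Mixed Models (VCMMs) with many crossed random effects. The existing one-step theory for distributed VCMMs requires a $\sqrt N$-consistent pilot, a representative reference node, and messages of quadratic size in the number $d$ of coefficients. For normal, Poisson and Bernoulli responses we construct a one-round estimator that needs no pilot and no reference node. Each node sends one vector and $O(\varepsilon^{-1}d\log^2N)$ design rows. The mean squared distance to the full-data estimator is then $O(\varepsilon)$ times the risk of that estimator. This holds in finite samples for every dimension, number of nodes, fixed design and partition, and random-effect covariance. For origin–destination data the message length is nearly linear in $d$. A lower bound shows that its dependence on $d$ and $\varepsilon$ is optimal up to logarithmic factors.

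**Keywords:** Crossed Random Effects, Varying Coefficient Models, Distributed Computing, Sparsification, Communication Lower Bounds

## 1 Introduction

Migration is recorded at increasingly fine geographic resolution, and every added region brings a push effect and a pull effect into the model. A study of 3,000 counties has 6,000 such effects, whose cross-product matrix has about 18 million entries on or above the diagonal. When the records are held by separate agencies, it matters whether each agency must transmit an object of this size. Agencies also cover different regions and periods, so none of them need resemble the whole.

Chalangar Jalili Dehkharghani and Lin (2025), henceforth CL, study this problem for Varying Coefficient Mixed Models (VCMMs) with $m_\beta$ spline coefficients and $q$ random effects. Their Theorem 3.1 states that a one-step estimator agrees with the full-data estimator $\hat\theta_{\rm SS}$ up to $o_p(N^{-1/2})$. It assumes that the pilot computed on the first node is $\sqrt N$-consistent, which in general requires that node to hold a fixed fraction of the data. It also assumes that the rescaled curvature of that node approximates the pooled curvature. Every node transmits $d_\Gamma\asymp d^2$ numbers, where $d=m_\beta+q$.

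This paper removes both assumptions and, for origin–destination (OD) data, the quadratic cost. For any $\varepsilon\in(0,1]$, our one-round estimator satisfies
$$E\|\hat\theta_{\rm OR}-\hat\theta_{\rm SS}\|_J^2\le C\varepsilon\,E\|\hat\theta_{\rm SS}-\theta^\star\|_J^2,$$
where $\|\cdot\|_J$ is the penalized prediction norm. Local designs may be singular and unrelated to each other, and a node may hold a single observation. In an OD model each node sends $O(\varepsilon^{-1}d\log^2N)$ numbers. A refinement at the server gives equivalence for individual coefficients. We also prove that no one-round protocol improves the trade-off by more than logarithmic factors, even if the first node broadcasts all its data.

The method splits each local score into an exact part, evaluated at locally fitted means, and a remainder, which is subsampled. This is the control-variate device used by Johnson and Zhang (2013) and Quiroz et al. (2019). Sharifnassab et al. (2019) also transmit gradient information near a local fit. Our sampling builds on the leverage scores of Spielman and Srivastava (2011), used for distributed graphs by Chen et al. (2016). Sparsifying the loss alone (Jambulapati et al., 2024) does not suffice here, because the loss is of order $N$ and the statistical error is of order $d$. We therefore match each sampling probability to the error of the corresponding local fitted mean.

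Earlier distributed estimators need more communication or more regular nodes. Surrogate-likelihood methods (Jordan et al., 2019; Fan et al., 2023) send vectors, but rely on similar local curvatures and generally on several rounds. For generalized linear models of growing dimension on $K$ nodes, the closest result we know is that of Zhou et al. (2020), who extend Lin and Xi (2011) and Huang and Huo (2019). With well-conditioned local designs and $d\times d$ messages, they obtain efficiency in one round if $K=o(\sqrt N/d)$, and in two rounds if $K=O(\sqrt{N/d})$. Montagnani et al. (2026) improve one-round accuracy by sending third-derivative tensors. Lossless methods for linear mixed models send cross-product matrices (Luo et al., 2022; Hanada et al., 2026), and Limpoco et al. (2025) treat logistic mixed models through pseudo-data. We know of no earlier one-round guarantee for crossed effects with subquadratic messages and arbitrary local designs.

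Section 2 formulates the problem and constructs the summaries. Section 3 gives the estimators and their guarantees. Section 4 treats OD designs and states the lower bound. Section 5 concludes, and the appendices contain all proofs.

## 2 Problem Formulation and Sparse Summaries for VCMMs

There are $N\ge3$ observations with linear predictors
$$\xi_i^\star=\beta_0(\mathbf h_i)+\sum_{k=1}^p u_{ki}\beta_k(\mathbf h_i)+\mathbf z_i^\top\alpha .$$
Let $X=(\tilde X,Z)$ join the spline-expanded and random-effect designs. Its rows are $x_i\in\mathbb R^d$, and $\theta=(\tilde\beta^\top,\alpha^\top)^\top$. Node $s\in\{1,\dots,K\}$ holds the observations in a set $I_s$ of size $n_s\ge1$.

The design and the partition are arbitrary but fixed, so they do not depend on the responses. The server does not know the design. All probabilities are conditional on $\alpha$, so the dependence among the random effects is unrestricted. We assume the following.

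**(A1)** The $y_i$ are independent with densities $f_0(y)\exp\{y\xi_i^\star-b_0(\xi_i^\star)\}$ from the normal family (scaled to unit variance), the Poisson family or the Bernoulli family. In the last two cases $|\xi_i^\star|\le B$ for a known $B\ge1$.

**(A2)** There is a $\theta^\star$ with $|\xi_i^\star-x_i^\top\theta^\star|\le n_s^{-1/2}$ for all $s$ and all $i\in I_s$.

We call the model *exact* if $\xi^\star=X\theta^\star$, as in CL.

For normal responses put $b=b_0$ and $\kappa=1$. Otherwise let $b$ equal $b_0$ on $[-B,B]$, continue it outside by its second-order Taylor polynomials at $\pm B$, and put $\kappa=4e^B$. With $\mu=b'$,
$$\kappa^{-1}\le\mu'\le\kappa,\qquad \mu'\text{ is }\kappa\text{-Lipschitz}.\tag{1}$$
Write $\mu_i^\star=\mu(\xi_i^\star)=Ey_i$. The symbols $C_\kappa$ and $1/c_\kappa$ denote positive constants bounded by an absolute power of $2\kappa$.

Let $P={\rm diag}(P_\lambda,\Sigma_\alpha^{-1})$ collect the spline penalty and the random-effect precision. More generally, $P$ may be any positive semidefinite matrix for which $J=X^\top X+P$ is invertible. The benchmark is
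$$\hat\theta_{\rm SS}=\arg\min_\theta F(\theta),\qquad F(\theta)=\sum_{i=1}^N\{b(x_i^\top\theta)-y_ix_i^\top\theta\}+\tfrac12\theta^\top P\theta .$$
Using $b_0$ in place of $b$ gives the converged sufficient-statistics estimator of CL at the penalty $P$. The two coincide whenever either has all its fitted predictors in $[-B,B]$, because both objectives are strictly convex and their gradients then agree.

We write $\|a\|_J^2=a^\top Ja$ and $H_s=\sum_{i\in I_s}x_ix_i^\top$. For $i\in I_s$, define the local and pooled leverages
$$\ell_i=x_i^\top H_s^{+}x_i,\qquad \tau_i=x_i^\top J^{-1}x_i .$$
Since $H_s\preceq J$, we have $\tau_i\le\ell_i\le1$. The effective dimension is $d_P=\sum_i\tau_i\le d$, and $\tau_{\max}=\max_i\tau_i$.

### 2.1 Construction of the Local Summaries

A node may be unable to estimate $\theta^\star$. It can still estimate each of its own means, with error bounds that are known in advance and have a small sum.

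**Proposition 2.1 (Local fitted means).** *Under (A1) and (A2), node $s$ can compute numbers $v_i$ from its design, and estimates $\tilde\mu_i$ from its data, such that for $i\in I_s$*
$$v_i\ge 40\,\ell_i\log N+d/n_s,\qquad \sum_{i\in I_s}v_i\le C_\kappa d\log^2N,\tag{2}$$
$$E(\tilde\mu_i-\mu_i^\star)^2\le v_i,\qquad \Pr\{(\tilde\mu_i-\mu_i^\star)^2>v_i\}\le N^{-3}.\tag{3}$$

Appendix A contains the proof. For normal responses, local least squares suffices. For the other families, pointwise bounds for maximum likelihood require a burn-in condition on the design (Jun et al., 2021), which a node need not satisfy. We use a ratio estimator in the style of Robbins (1956) and control it by an entropy argument.

**Algorithm 1 (Sparse summary of node $s$).** The input is $\varepsilon\in(0,1]$.

1. Compute $v_i$, $\tilde\mu_i$ and $\pi_i=\min(1,v_i/\varepsilon)$ for $i\in I_s$.
2. Compute $g_s=\sum_{i\in I_s}(y_i-\tilde\mu_i)x_i$.
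3. Independently set $w_i=1/\pi_i$ with probability $\pi_i$, and $w_i=0$ otherwise.
4. Repeat step 3 until $\frac12H_s\preceq\sum_{i\in I_s}w_ix_ix_i^\top\preceq\frac32H_s$.
5. Transmit $g_s$ and the triples $(x_i,w_i,\tilde\mu_i)$ with $w_i>0$.

The node receives nothing from the other nodes. Its summary does not depend on $P$.

## 3 One-Round Communication-Efficient Estimation for VCMMs

The server computes the minimizer $\hat\theta_{\rm OR}$ of the convex function
$$\tilde F(\theta)=\sum_iw_i\{b(x_i^\top\theta)-\tilde\mu_ix_i^\top\theta\}-\sum_sg_s^\top\theta+\tfrac12\theta^\top P\theta .\tag{4}$$
The analysis rests on the identity
$$\nabla\tilde F(\theta)-\nabla F(\theta)=\sum_i(w_i-1)\{\mu(x_i^\top\theta)-\tilde\mu_i\}x_i .\tag{5}$$
The sampling error thus involves only differences of fitted means. The response noise is carried exactly by the vectors $g_s$.

**Theorem 3.1 (Finite-sample equivalence in one round).** *Assume (A1) and (A2). Each node transmits one $d$-vector and, in expectation, at most $C_\kappa\varepsilon^{-1}d\log^2N$ triples. Moreover:*

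*(i) There is an event $\mathcal B$, determined by the responses and of probability at least $1-N^{-2}$, on which*
$$E\big(\|\hat\theta_{\rm OR}-\hat\theta_{\rm SS}\|_J^2\mid y,P\big)\le16\kappa^4\varepsilon\,\big(d_P+\|X\hat\theta_{\rm SS}-\xi^\star\|^2\big).$$
*Here $P$ may depend on the responses and on any randomization independent of the weights.*

*(ii) If the model is exact and $P$ is nonrandom, then*
$$E\|\hat\theta_{\rm OR}-\hat\theta_{\rm SS}\|_J^2\le32\kappa^5\varepsilon\;E\|\hat\theta_{\rm SS}-\theta^\star\|_J^2 .$$

The proof is in Appendix B. By (ii), the ratio of the two risks tends to one as $\kappa^5\varepsilon\to0$, uniformly over $N$, $K$, $d$, the design and the partition. Part (i) allows estimated variance components. For example, the server may tune $P$ on a second, independent set of weights sent in the same round.

To compare with Theorem 3.1 of CL, fix $d$ and $B$ in an exact model. Suppose that $X^\top X/N$ has a positive definite limit and that $\hat\theta_{\rm SS}$ is $\sqrt N$-consistent. Part (i) gives
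$$\hat\theta_{\rm OR}-\hat\theta_{\rm SS}=O_p(\sqrt{\varepsilon/N}).$$
Any $\varepsilon\to0$ therefore yields their conclusion, including the limit law, with no pilot, no curvature condition and no restriction on $K$. The choice of penalty is immaterial here, since two penalties of size $O_p(1)$ give benchmarks that differ by $O_p(1/N)$. For fixed $d$ our summary is longer than theirs, by a factor that can be polylogarithmic in $N$. The saving in communication appears when $d$ grows.

For Poisson and Bernoulli responses, we do not know how to compute the estimates of Appendix A in polynomial time. An ordinary local fit can replace them when the *pooled* design is balanced.

**Proposition 3.2 (A version using only convex optimization).** *Assume (A1) and (A2), and let $P$ be nonrandom. In Algorithm 1 take $v_i=40\ell_i\log N+d/n_s$ and $\tilde\mu_i=\mu(x_i^\top\hat\theta_s)$, where $\hat\theta_s$ minimizes $\sum_{i\in I_s}\{b(x_i^\top\theta)-y_ix_i^\top\theta\}$. Then each node sends $O(\varepsilon^{-1}d\log N)$ triples in expectation, and*
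$$E\|\hat\theta_{\rm OR}-\hat\theta_{\rm SS}\|_J^2\le C_\kappa\varepsilon\,\big(N\tau_{\max}+E\|X\hat\theta_{\rm SS}-\xi^\star\|^2\big).$$

This is also proved in Appendix B. If $\tau_{\max}=O(d/N)$, then $N\tau_{\max}=O(d)$. The local designs remain arbitrary.

The norm in Theorem 3.1 can be dominated by the random effects. Inference on one value $\beta_k(\mathbf h)$, or on one push effect, needs a bound on the scale of its own standard error. For a contrast $c^\top\theta$, the model-based standard error $\{c^\top\nabla^2F(\hat\theta_{\rm SS})^{-1}c\}^{1/2}$ is within a factor $\sqrt\kappa$ of $\|c\|_{J^{-1}}$. The following refinement reaches this scale, still in one round.

**Algorithm 2 (Refinement at the server).** Put $T=\lceil12\kappa^2\log N\rceil$.

1. Each node adds to its message the triples from $T$ further independent runs of step 3 of Algorithm 1, without step 4. Through (4) they define $\tilde F_1,\dots,\tilde F_T$.
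2. From the original weights, form $\widetilde{\mathcal K}=2\kappa(\sum_iw_ix_ix_i^\top+P)$ and $\theta_0=\hat\theta_{\rm OR}$.
3. For $0\le t<T$, set $\theta_{t+1}=\theta_t-\widetilde{\mathcal K}^{-1}\nabla\tilde F_{t+1}(\theta_t)$.
4. Return $\hat\theta_{\rm RF}=\theta_T$.

**Theorem 3.3 (Equivalence of individual contrasts).** *Condition on $y$ and $P$, and put*
$$\rho=\max_i\{\mu(x_i^\top\hat\theta_{\rm SS})-\tilde\mu_i\}^2/v_i .$$
*Let $\mathcal C$ be a set of at most $N$ vectors, and let $\delta\in[1/N,1)$. Suppose that*
$$\varepsilon\,(1+\delta^{-1}\rho\,\tau_{\max}d_P\log N)\le c_\kappa .$$
*Then, with probability at least $1-2\delta$,*
$$|c^\top(\hat\theta_{\rm RF}-\hat\theta_{\rm SS})|\le C_\kappa\sqrt{\varepsilon\rho\log N}\;\|c\|_{J^{-1}}\qquad\text{for all }c\in\mathcal C .$$

**Corollary 3.4 (First-order equivalence in growing dimension).** *Let the model be exact, $B$ fixed and $P$ nonrandom, and use the estimates of Proposition 2.1. Suppose that*
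$$\|P\theta^\star\|_{J^{-1}}^2=O(\log N),\qquad \tau_{\max}(d_P+\log N)\to0,\qquad \varepsilon\log N\to0 .$$
*Then $c^\top(\hat\theta_{\rm RF}-\hat\theta_{\rm SS})=o_p(\|c\|_{J^{-1}})$ uniformly over $c\in\mathcal C$.*

Both statements are proved in Appendix C. When $\tau_{\max}=O(d/N)$, the leverage condition holds for $d=o(\sqrt N)$. This is the range in which Zhou et al. (2020) prove normality of the pooled estimator. For our three families, one round thus suffices throughout that range, with no condition on $K$ or on the local designs.

## 4 Application: Communication for Origin–Destination Designs

In an OD model, $\mathbf z_i^\top\alpha$ is the sum of an origin effect and a destination effect. A row $x_i$ is then specified by two region labels, the index $\mathbf h_i$ and the $p$ covariates. For fixed $p$ and index dimension, Algorithm 1 sends
$$O\big(C_\kappa\,\varepsilon^{-1}(q+m_\beta)\log^2N\big)$$
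numbers per node, compared with $d_\Gamma\asymp(q+m_\beta)^2$. The covariance $\Sigma_\alpha$ may be dense, since only the server uses it.

Suppose the fixed part of the predictor is bounded and the random effects are normal with bounded variances. Then $B=O(\sqrt{\log q})$ satisfies (A1) with probability tending to one, whatever the correlations, and all factors involving $\kappa$ are $q^{o(1)}$.

The next theorem shows that the order $q/\varepsilon$ cannot be reduced. It already holds without spline terms. By an *instance* we mean a design, a partition and a value of $\alpha$ for the exact model $\xi^\star=\alpha^O_i+\alpha^D_j$. There are destinations $1,\dots,M$ and origins $0,\dots,M$, with reference level $\alpha_0^O=0$. Thus $d=q=2M$. We take $P=I$ and $B=1$.

**Theorem 4.1 (Communication lower bound).** *For each family in (A1) there are constants $c,k_0>0$ with the following property. Let $k,L\ge k_0$ and $K\ge2$ be integers. Consider instances with $q=2kL$ and $N=Kqk(1+k^2)/2$, stored on nodes $0,\dots,K$.*

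*Suppose that all parties see a public random seed and all data of node 1, and that the server also sees all data of node 0. Nodes $2,\dots,K$ each send one binary message to the server, which returns $\tilde\theta$. If the expected total message length is at most $cKqk\log L$ on every instance, then on some instance*
$$E\|\tilde\theta-\hat\theta_{\rm SS}\|_J^2\ge\frac ck\,E\|\hat\theta_{\rm SS}-\theta^\star\|_J^2 .$$

The proof is in Appendix D. As in lower bounds for graph sketches (Andoni et al., 2016), it recovers a random graph from a message. The additional difficulty is that the message may exploit responses that are informative about $\alpha$. The protocols covered include those that broadcast a pilot from node 1, as in CL.

Taking $k\asymp1/\varepsilon$ shows that relative error $\varepsilon$ requires
$$\Omega\big(Kq\,\varepsilon^{-1}\log(q\varepsilon)\big)\ \text{bits},$$
for $\varepsilon$ between a large multiple of $1/q$ and a small constant.

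On these instances Algorithm 1 uses $O(Kq\varepsilon^{-1}\log^3N)$ bits in expectation. To see this, round $\pi_i$ up to a power of two, and round $\tilde\mu_i$ to a multiple of $1/N$ before forming $g_s$. Both changes amount to enlarging $v_i$ by a constant factor. Then round $g_s$ to multiples of $N^{-3}$. Since $J\succeq I$, this moves the estimator by at most $\kappa K\sqrt d\,N^{-3}$ in $\|\cdot\|_J$.

The two bounds therefore agree up to logarithmic factors. In particular, quadratic messages are needed only when $\varepsilon$ is about $1/q$.

## 5 Summary and Future Directions

One round of communication reproduces the full-data VCMM estimator to first order, without a pilot or any similarity among the local designs. For crossed origin and destination effects, relative error $\varepsilon$ costs $q/\varepsilon$ bits per node, up to logarithmic factors.

Several limitations remain. The constants are not optimized, and we claim no numerical gain when $q$ is a few hundred. With dense design rows the statistical guarantees persist, but messages are again quadratic. The summaries disclose sampled rows and fitted means and carry no privacy guarantee. Our finite-sample bounds compare estimators at a common penalty, and do not show that variance components estimated at the server match their pooled counterparts. Noncanonical links are not covered. A polynomial-time implementation of Appendix A would extend Proposition 3.2 to unbalanced pooled designs.

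## Appendix A. Proof of Proposition 2.1

Fix a node and write $n=n_s$. Let $U$, with rows $u_i$, have as columns an orthonormal basis of the column space of the local design $X_s$. It has $d_s\le\min(n,d)$ columns, $\|u_i\|^2=\ell_i$, and $\sum_i\ell_i=d_s$.

For normal responses take $\tilde\mu=UU^\top y$. Then $\tilde\mu_i-\mu_i^\star$ is normal with variance $\ell_i$. By (A2), its mean is at most $n^{-1/2}+\ell_i^{1/2}$ in absolute value. Hence $v_i=C(\ell_i\log N+d/n)$ satisfies (2) and (3). The rest of this appendix treats the other two families.

**Step 1: an integer design.** Put $D=\lceil(B+1)n^{3/2}\rceil$, and let $z_i\in\{-D,\dots,D\}^{d_s}$ be $Du_i$ rounded coordinatewise. Write $X_s\theta^\star=DU\vartheta$. Then $\|D\vartheta\|\le(B+1)\sqrt n$, so $|z_i^\top\vartheta-x_i^\top\theta^\star|\le n^{-1/2}$. By (A2),
$$|z_i^\top\vartheta-\xi_i^\star|\le2n^{-1/2}.\tag{6}$$

Let $\widetilde\Pr$ be the law of the local responses under the predictors $\tilde\xi_i=z_i^\top\vartheta$. Since $b_0''\le e^{B+2}$ on $[-B-2,B+2]$,
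$$\widetilde E\Big(\frac{d\Pr}{d\widetilde\Pr}\Big)^2=\exp\sum_i\{b_0(2\xi_i^\star-\tilde\xi_i)-2b_0(\xi_i^\star)+b_0(\tilde\xi_i)\}\le\exp(4e^{B+2}).$$
By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies
$$\Pr(\mathcal E)\le\exp(2e^{B+2})\,\widetilde\Pr(\mathcal E)^{1/2}.\tag{7}$$

**Step 2: an entropy bound.** For mass functions let ${\rm Hel}^2(f,g)=\sum_t\{\sqrt{f(t)}-\sqrt{g(t)}\}^2$. Let the $\zeta_j$ be independent fair coins in $\{0,1\}$, and put $S_A=\sum_{j\in A}\zeta_jz_j$. Let $\eta_i(A)$ be the value of ${\rm Hel}^2$ between the laws of $S_{A\setminus\{i\}}$ and $S_{A\setminus\{i\}}+z_i$.

For $i\in A$, the mutual information $I(\zeta_i;S_A)$ is the average Kullback–Leibler divergence of these two laws from their midpoint. That divergence dominates ${\rm Hel}^2$, so the triangle inequality gives $I(\zeta_i;S_A)\ge\eta_i(A)/4$. Because the coins are independent, $\sum_{i\in A}I(\zeta_i;S_A)$ is at most the entropy of $S_A$. Hence
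$$\sum_{i\in A}\eta_i(A)\le4d_s\log(2nD+1).$$

Now let $A$ contain each index independently with probability $a$. The event $\{i\in A\}$ is independent of $\eta_i(A)$, so
$$\sum_{i=1}^nE\eta_i(A)\le4a^{-1}d_s\log(2nD+1).\tag{8}$$

**Step 3: a bound free of the parameter.** Put $\gamma=e^{-B-2}/2$. Under $\widetilde\Pr$ we can write $y_j=V_j+a_j\zeta_j$, independently over $j$, where $a_j$ is Bernoulli$(\gamma)$ and $(V_j,a_j)$ is independent of $\zeta_j$. This is the Bernoulli-part decomposition (McDonald, 1979). It holds for a Bernoulli response because both values have mass at least $\gamma/2$. A Poisson response has an independent Poisson$(e^{-B-2})$ summand, which gives mass at least $\gamma/2$ to each of 0 and 1.

Let $R$ be the least odd integer exceeding $32e^{B+2}+48\log N$. Given a split of the indices into folds $\mathcal F_1,\dots,\mathcal F_R$, define
$$\eta_{il}=E\,\eta_i(\{j\in\mathcal F_l:a_j=1\}),\qquad\bar\eta_i=R^{-1}\sum_l\eta_{il}.$$
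These numbers depend only on the design, the split and $B$. Assigning the indices to folds independently and uniformly, and applying (8) with $a=\gamma/R$, shows that some split satisfies
$$\sum_i\bar\eta_i\le4R\gamma^{-1}d_s\log(2nD+1)\le C_\kappa d\log^2N.\tag{9}$$

Fix such a split. Let $S_l=\sum_{j\in\mathcal F_l}y_jz_j$ have mass function $f_l$ under $\widetilde\Pr$. Given $\zeta_i$ and all $(V_j,a_j)$, the vector $S_l$ is a translate of $S_{A\setminus\{i\}}$, where $A=\{j\in\mathcal F_l:a_j=1\}$. Joint convexity and translation invariance of ${\rm Hel}^2$ give
$${\rm Hel}^2\{f_l,f_l(\cdot-z_i)\}\le\eta_{il}.\tag{10}$$

**Step 4: the estimator.** Let $G_l(t)$ be the sum of $\prod_{j\in\mathcal F_l}f_0(y_j)$ over all response vectors on the fold with $\sum_jy_jz_j=t$. This sum is finite and does not involve $\vartheta$, and $f_l(t)\propto G_l(t)e^{t^\top\vartheta}$. Define
$$\hat\xi_{il}=\log\frac{G_l(S_l-z_i)}{G_l(S_l)}=\tilde\xi_i+\log\Lambda_{il},\qquad\Lambda_{il}=\frac{f_l(S_l-z_i)}{f_l(S_l)},$$
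with $\log0=-\infty$. Let $\hat\xi_i$ be the median over $l$, truncated to $[-B,B]$, and set $\tilde\mu_i=\mu(\hat\xi_i)$.

By (10), $\widetilde E(\sqrt{\Lambda_{il}}-1)^2\le\eta_{il}$. For $0<x\le1$, the inequality $|\log\Lambda|>x$ implies $|\sqrt\Lambda-1|\ge x/3$. Therefore
$$\widetilde\Pr(|\hat\xi_{il}-\tilde\xi_i|>x)\le9\eta_{il}/x^2 .$$

Take $x=6\bar\eta_i^{1/2}$. If $0<x\le1$, these probabilities average at most $1/4$ over the independent folds. By Hoeffding's inequality, the median is farther than $x$ from $\tilde\xi_i$ with $\widetilde\Pr$-probability at most $e^{-R/8}$. If $x=0$, the median equals $\tilde\xi_i$. If $x>1$, then $|\hat\xi_i-\xi_i^\star|\le2B\le2Bx$ always.

In all cases, (6), (7) and the choice of $R$ give
$$\Pr\big(|\hat\xi_i-\xi_i^\star|>12B\bar\eta_i^{1/2}+2n^{-1/2}\big)\le N^{-3}.$$
Also $|\tilde\mu_i-\mu_i^\star|\le\kappa|\hat\xi_i-\xi_i^\star|\le2B\kappa$. Hence $v_i=C_\kappa(\bar\eta_i+\ell_i\log N+d/n)$ satisfies (3), and (9) gives (2). ∎

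## Appendix B. Proofs of Theorem 3.1 and Proposition 3.2

**Lemma B.1.** *Suppose $v_i\ge40\ell_i\log N$. For fixed $J$ and fixed numbers $r_i$, the weights of Algorithm 1, with or without step 4, satisfy*
$$E\Big\|\sum_i(w_i-1)r_ix_i\Big\|_{J^{-1}}^2\le2\varepsilon\sum_i\frac{\tau_ir_i^2}{v_i}.$$
*The expected number of triples sent by node $s$ is at most $\frac43\sum_{i\in I_s}\pi_i$.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). If $Y_i$ are independent centered symmetric $m\times m$ matrices with $\|Y_i\|\le a$ and $\|\sum_i EY_i^2\|\le\sigma^2$, then
$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le2m\exp\Big(-\frac{x^2/2}{\sigma^2+ax/3}\Big).$$
Take $Y_i=(w_i-1)u_iu_i^\top$ on node $s$, with $u_i$ as in Appendix A. Terms with $\pi_i=1$ vanish, and the others have $\ell_i/\pi_i\le1/(40\log N)$. So we may take $a=\sigma^2=1/(40\log N)$. With $x=1/2$, one draw fails the test in step 4 with probability $\phi_s\le2n_sN^{-4}$. In particular $\sum_s\phi_s\le1/4$, which gives the bound on the number of triples.

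Let $e_s=\sum_{i\in I_s}(w_i-1)r_ix_i$. Without step 4 it has mean zero, and
$$V_s:=E\|e_s\|_{J^{-1}}^2=\sum_{i\in I_s}(\pi_i^{-1}-1)\tau_ir_i^2\le\varepsilon\sum_{i\in I_s}\tau_ir_i^2/v_i .$$
Step 4 conditions on passing the test. The second moment of $e_s$ is then at most $\frac43V_s$. By the Cauchy–Schwarz inequality, its mean has norm at most $\frac43\sqrt{\phi_sV_s}$. The nodes are independent, so
$$E\Big\|\sum_se_s\Big\|_{J^{-1}}^2\le\frac43\sum_sV_s+\frac{16}9\Big(\sum_s\phi_s\Big)\sum_sV_s\le2\sum_sV_s .\qquad∎$$

**Proof of Theorem 3.1.** The message bound follows from Lemma B.1 and (2).

By step 4 and (1), $\nabla^2\tilde F\succeq J/(2\kappa)$ everywhere. Hence
$$\|\hat\theta_{\rm OR}-\hat\theta_{\rm SS}\|_J\le2\kappa\|\nabla\tilde F(\hat\theta_{\rm SS})\|_{J^{-1}} .$$
Put $r_i=\mu(x_i^\top\hat\theta_{\rm SS})-\tilde\mu_i$. The weights are independent of $(y,P)$, and $\nabla F(\hat\theta_{\rm SS})=0$. So (5) and Lemma B.1 give
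$$E\big(\|\hat\theta_{\rm OR}-\hat\theta_{\rm SS}\|_J^2\mid y,P\big)\le8\kappa^2\varepsilon\sum_i\frac{\tau_ir_i^2}{v_i}.\tag{11}$$
Since $\tau_i\le v_i$ and $\mu$ is $\kappa$-Lipschitz, the right side is at most
$$16\kappa^2\varepsilon\Big\{\sum_i\tau_i\frac{(\tilde\mu_i-\mu_i^\star)^2}{v_i}+\kappa^2\|X\hat\theta_{\rm SS}-\xi^\star\|^2\Big\}.\tag{12}$$
Let $\mathcal B$ be the event that $(\tilde\mu_i-\mu_i^\star)^2\le v_i$ for all $i$. Part (i) follows from (3) and (12).

For (ii), the sum in (12) has expectation at most $d_P$ by (3). From $J/\kappa\preceq\nabla^2F\preceq\kappa J$ we obtain
$$\kappa^{-1}\|\nabla F(\theta^\star)\|_{J^{-1}}\le\|\hat\theta_{\rm SS}-\theta^\star\|_J\le\kappa\|\nabla F(\theta^\star)\|_{J^{-1}}.\tag{13}$$
In an exact model,
$$E\|\nabla F(\theta^\star)\|_{J^{-1}}^2=\sum_i\tau_i\mu'(\xi_i^\star)+\|P\theta^\star\|_{J^{-1}}^2.\tag{14}$$
Thus $d_P\le\kappa^3E\|\hat\theta_{\rm SS}-\theta^\star\|_J^2$. Also $\|X\hat\theta_{\rm SS}-\xi^\star\|\le\|\hat\theta_{\rm SS}-\theta^\star\|_J$. Substituting both bounds in (12) proves (ii). ∎

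**Proof of Proposition 3.2.** Lemma B.1 and (12) remain valid, and $\sum_{i\in I_s}v_i\le41d\log N$. Strong convexity on the local column space gives
$$\|X_s(\hat\theta_s-\theta^\star)\|\le\kappa\|U^\top\{y_s-\mu(X_s\theta^\star)\}\| .$$
By (A2), the last norm has second moment at most $\kappa d+\kappa^2$. Hence $\sum_{i\in I_s}E(\tilde\mu_i-\mu_i^\star)^2\le C_\kappa d$. Since $v_i\ge d/n_s$, the sum in (12) has expectation at most $\tau_{\max}\sum_s(n_s/d)\,C_\kappa d=C_\kappa N\tau_{\max}$. ∎

## Appendix C. Proofs of Theorem 3.3 and Corollary 3.4

**Proof of Theorem 3.3.** Step 4 of Algorithm 1 gives $\kappa J\preceq\widetilde{\mathcal K}\preceq3\kappa J$. Let $\mathcal K$ be any average of Hessians of $F$. Then $I-\widetilde{\mathcal K}^{-1}\mathcal K$ has operator norm at most $\omega=1-1/(3\kappa^2)$ with respect to $\|\cdot\|_{\widetilde{\mathcal K}}$.

Put $\Delta_t=\theta_t-\hat\theta_{\rm SS}$. By (5),
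$$\Delta_{t+1}=\Delta_t-\widetilde{\mathcal K}^{-1}\{\nabla F(\theta_t)+e_t\},\qquad e_t=\sum_i(w_i^{(t+1)}-1)r_{it}x_i,$$
where $r_{it}=\mu(x_i^\top\theta_t)-\tilde\mu_i$ satisfies
$$|r_{it}|\le\sqrt{\rho v_i}+\kappa|x_i^\top\Delta_t| .\tag{15}$$
Given all earlier weights, $e_t$ is a sum of independent centered terms.

**Step 1: the norm.** Lemma B.1 and (15) give
$$E\|\Delta_{t+1}\|_{\widetilde{\mathcal K}}^2\le(\omega^2+C_\kappa\varepsilon)E\|\Delta_t\|_{\widetilde{\mathcal K}}^2+C_\kappa\varepsilon\rho d_P .$$
For $\varepsilon\le c_\kappa$ the coefficient is at most $\omega$. By (11), $E\|\Delta_0\|_{\widetilde{\mathcal K}}^2\le C_\kappa\varepsilon\rho d_P$, so a bound of this form holds for every $t$. By Markov's inequality, with probability at least $1-\delta$,
$$\max_{t\le T}\|\Delta_t\|_{\widetilde{\mathcal K}}^2\le Q^2:=C_\kappa T\varepsilon\rho d_P/\delta.\tag{16}$$

**Step 2: linearization.** Add the rows $x_i$ to $\mathcal C$, discard zero vectors, and set
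$$\psi_t=\max_{c\in\mathcal C}|c^\top\Delta_t|/\|c\|_{J^{-1}} .$$
Let $\mathcal K=\nabla^2F(\hat\theta_{\rm SS})$ and $G=I-\widetilde{\mathcal K}^{-1}\mathcal K$. By (1), $\nabla F(\theta_t)=\mathcal K\Delta_t+X^\top\nu_t$ with $|\nu_{it}|\le\kappa(x_i^\top\Delta_t)^2$. On the event (16),
$$\|\nu_t\|\le\kappa\|X\Delta_t\|_\infty\|X\Delta_t\|\le\kappa\sqrt{\tau_{\max}}\,Q\,\psi_t.\tag{17}$$

Put $a_{c,j}=\widetilde{\mathcal K}^{-1}(G^\top)^jc$. Since $J\preceq\widetilde{\mathcal K}$, we have $\|a_{c,j}\|_J\le\omega^j\|c\|_{J^{-1}}$. Iterating the recursion gives
$$c^\top\Delta_t=c^\top G^t\Delta_0-\sum_{u<t}a_{c,t-1-u}^\top(X^\top\nu_u+e_u).\tag{18}$$

**Step 3: the sampling terms.** If $\pi_i<1$, then (15) and $v_i\ge\tau_i\log N$ give
$$|r_{iu}|/\sqrt{\pi_i}\le\sigma_u:=\sqrt\varepsilon\,\big(\sqrt\rho+\kappa\psi_u/\sqrt{\log N}\big).$$
Fix $a=a_{c,j}$ and condition on the weights drawn before those in $e_u$. Then $a^\top e_u$ has variance at most $\sigma_u^2\|a\|_J^2$. Its summands are bounded by $\sigma_u\|a\|_J\sqrt{\tau_i/\pi_i}\le\sigma_u\|a\|_J/\sqrt{\log N}$.

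Apply Bernstein's inequality and a union bound over the at most $2NT^2$ triples $(c,j,u)$. With probability at least $1-1/N$, all of them satisfy
$$|a_{c,j}^\top e_u|\le C_\kappa\sigma_u\sqrt{\log N}\,\|a_{c,j}\|_J.\tag{19}$$

**Step 4: conclusion.** Put $\iota=C_\kappa\sqrt{\varepsilon\rho\log N}$ and $\chi=C_\kappa(\sqrt\varepsilon+\sqrt{\tau_{\max}}Q)$. By (16)–(19),
$$\psi_t\le\Psi_t:=\omega^tQ+\sum_{u<t}\omega^{t-1-u}(\iota+\chi\psi_u).$$
The hypothesis on $\varepsilon$ ensures $\chi\le1/(6\kappa^2)$. Thus $\Psi_{t+1}\le\{1-1/(6\kappa^2)\}\Psi_t+\iota$, and so $\psi_T\le N^{-2}Q+6\kappa^2\iota$. Finally, $d_P\le N$ and $\delta\ge1/N$ give $N^{-2}Q\le C_\kappa\sqrt{\varepsilon\rho\log N}$. ∎

**Proof of Corollary 3.4.** By Theorem 3.3 with a fixed small $\delta$, it suffices to show that $\rho=O_p(1)$. Put $\Delta=\hat\theta_{\rm SS}-\theta^\star$ and $\psi=\max_{x_i\ne0}|x_i^\top\Delta|/\sqrt{\tau_i}$. On $\mathcal B$ we have $\rho\le2+\kappa^2\psi^2/\log N$.

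By (13) and (14), $\|\Delta\|_J^2=O_p(d_P+\log N)$. Expand $\nabla F(\hat\theta_{\rm SS})=0$ about $\theta^\star$, with $\mathcal K_\star=\nabla^2F(\theta^\star)$, and bound the remainder as in (17). This gives
$$\psi\le\max_i\Big|\sum_j\frac{x_i^\top\mathcal K_\star^{-1}x_j}{\sqrt{\tau_i}}(y_j-\mu_j^\star)\Big|+\kappa\|P\theta^\star\|_{J^{-1}}+\kappa^2\sqrt{\tau_{\max}}\,\|\Delta\|_J\,\psi .$$
The last term is $o_p(1)\psi$. In each sum the coefficients have Euclidean norm at most $\kappa$ and maximum at most $\kappa\sqrt{\tau_{\max}}=o(1/\sqrt{\log N})$. The responses are uniformly subexponential, so Bernstein's inequality and a union bound show that the first term is $O_p(\sqrt{\log N})$. Hence $\psi=O_p(\sqrt{\log N})$. ∎

## Appendix D. Proof of Theorem 4.1

In this appendix $i$ denotes an origin and $j$ a destination, and $\kappa$ is an absolute constant. Put $M=kL$, $n=Kk$ and $h=(8k\kappa)^{-1/2}$.

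**Step 1: a random instance.** Set $\alpha^O=0$ and $\alpha^D=h\sigma$, where $\sigma$ is uniform on $\{-1,1\}^M$. Node 0 observes each pair $(0,j)$ exactly $Kk^3$ times.

Divide the origins $1,\dots,M$ into $k$ groups of size $L$, and do the same for the destinations. For each node $s\ge1$, join every origin group to every destination group by an independent uniform perfect matching. This gives a $k$-regular bipartite graph with adjacency matrix $G^s$. Node $s$ observes one response on each edge.

A *slot* is a pair consisting of a destination and an origin group. There are $Mk$ slots, and each contains exactly one edge of $G^s$. Indexed by slots, the responses are independent of the graphs.

Let $\mathcal D_s$ be the data of node $s$ and $W_s$ its message. By (13) and (14), every instance in the support satisfies
$$E\|\hat\theta_{\rm SS}-\theta^\star\|_J^2\le CM.\tag{20}$$
It therefore suffices to prove $E\|\tilde\theta-\hat\theta_{\rm SS}\|_J^2\ge c'M/k$ on average over the instances.

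Define
$$\varphi(x)=\tfrac12\{\mu(x+h)+\mu(x-h)\},\qquad\psi(x)=\tfrac12\{\mu(x+h)-\mu(x-h)\}.$$
By (1), $\psi(0)\ge h/\kappa$ and $|\psi'|\le\kappa h$. Let $Y_i^s$ be the total response at origin $i$ on node $s$. The local origin scores are
$$u_i^s=Y_i^s-\sum_jG_{ij}^s\mu(\alpha_j^D)=Y_i^s-k\varphi(0)-\psi(0)\sum_jG^s_{ij}\sigma_j .$$

**Step 2: a short message does not determine the score.** Suppose that node $s\ge2$ has expected message length at most $\bar b=(Mk/256)\log_2L$. Put $f=E(u^s\mid W_s,\sigma,\mathcal D_1,{\rm seed})$. We claim that
$$E\|u^s-f\|^2\ge M/(128\kappa^3).\tag{21}$$

Nodes 1 and $s$ together hold $2k$ responses at destination $j$. Their joint laws under $\sigma_j=\pm1$ have Kullback–Leibler divergence at most $4k\kappa h^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. They can therefore be written as $\frac12Q_0+\frac12Q_\pm$ with a common law $Q_0$.

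Let $\mathcal A$ be the set of destinations at which the component $Q_0$ is used. It contains each $j$ with probability $1/2$, independently of $\sigma$ and the graphs. Put $\Omega=(\mathcal A,\sigma_{\mathcal A^c},\mathcal D_1,{\rm seed})$. Then $G^s$ is independent of $\Omega$, and $\sigma_{\mathcal A}$ is uniform given $(\Omega,\mathcal D_s,W_s)$.

For $j\in\mathcal A$, let $\hat f_{ij}$ be the average of $f_i\sigma_j$ over uniform $\sigma_{\mathcal A}$. It is a function of $(W_s,\Omega)$. The corresponding coefficient of $u_i^s$ is $-\psi(0)G^s_{ij}$. Bessel's inequality gives
$$E\|u^s-f\|^2\ge E\sum_i\sum_{j\in\mathcal A}\{\psi(0)G^s_{ij}+\hat f_{ij}\}^2.\tag{22}$$

In each slot with $j\in\mathcal A$, guess the origin in that group which minimizes $\hat f_{ij}$. If the guess $i'$ differs from the true origin $i$, then $\{\psi(0)+\hat f_{ij}\}-\hat f_{i'j}\ge\psi(0)$. Each wrong guess thus contributes at least $\psi(0)^2/2$ to (22), through terms that belong to its own slot.

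A uniform perfect matching contains $r$ specified edges with probability at most $(L-r)!/L!\le(e/L)^r$. By independence, the bound $(e/L)^r$ also holds for any $r$ specified edges of $G^s$. Given $\Omega$, each possible message fixes all the guesses. Take a union bound over messages of length at most $8\bar b$ and over sets of slots. The probability that $W_s$ is this short and at least $Mk/8$ guesses are right is at most
$$2^{8\bar b+1}\,2^{Mk}(e/L)^{Mk/8}\le2L^{-Mk/32}\le1/8,$$
provided $L\ge(256e)^2$.

By Markov's inequality, $W_s$ is longer than $8\bar b$ with probability at most $1/8$. So the expected number of right guesses is at most $3Mk/8$. The expected number of guesses is $Mk/2$. Hence (22) is at least $\psi(0)^2Mk/16$, which proves (21).

**Step 3: summing over the nodes.** If $c$ is small, at least $(K-1)/2\ge K/4$ of the nodes $2,\dots,K$ meet the length condition of Step 2. Given $(\sigma,\mathcal D_1,{\rm seed})$, the pairs $(\mathcal D_s,W_s)$ for $s\ge2$ and the data $\mathcal D_0$ are independent. The conditional variances of the scores therefore add after further conditioning on $\mathcal D_0$ and all messages.

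Put $u=\sum_{s\ge1}u^s$. It follows that every vector $\tilde u$ computed by the server satisfies
$$E\|\tilde u-u\|^2\ge c_1KM,\qquad c_1=1/(512\kappa^3).\tag{23}$$

**Step 4: the benchmark determines the score.** Put $G=\sum_sG^s$ and $Y_i=\sum_sY_i^s$. All row and column sums of $G$ equal $n$. The benchmark $\hat\theta_{\rm SS}=(\hat\alpha^O,\hat\alpha^D)$ satisfies
$$\sum_jG_{ij}\mu(\hat\alpha_i^O+\hat\alpha_j^D)+\hat\alpha_i^O=Y_i .$$
Let $t_i$ solve this equation for the origin effect when $\hat\alpha^D$ is replaced by $\alpha^D$. The left side has slope at least $n/\kappa$ in the origin effect, and $G/n$ is doubly stochastic. Consequently
$$|t_i|\le\kappa|u_i|/n,\qquad\|\hat\alpha^O-t\|\le\kappa^2\|\hat\alpha^D-\alpha^D\| .$$
The rows on node 0 and (20) give $E\|\hat\alpha^D-\alpha^D\|^2\le CM/(Kk^3)$.

Let $\Phi(x)=n\{\varphi(x)-\varphi(0)\}+x$, applied coordinatewise. It is $2\kappa n$-Lipschitz, so
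$$E\|\Phi(\hat\alpha^O)-\Phi(t)\|^2\le CKM/k.\tag{24}$$

With $S_i=\sum_jG_{ij}\sigma_j$, the equation for $t_i$ reads
$$u_i-\Phi(t_i)=S_i\{\psi(t_i)-\psi(0)\}.$$
Given the graphs and $\sigma$, the score $u_i$ is centered with variance at most $\kappa n$. The conditional second moment of $t_i$ is thus at most $\kappa^3/n$. Also $ES_i^2\le K^2k$ by Minkowski's inequality. Hence
$$E\|u-\Phi(t)\|^2\le M\cdot\kappa^2h^2\cdot K^2k\cdot\kappa^3/n\le CKM/k.\tag{25}$$

**Step 5: conclusion.** Write $\tilde\theta=(\tilde\alpha^O,\tilde\alpha^D)$ and apply (23) to $\tilde u=\Phi(\tilde\alpha^O)$. For $k\ge k_0$, (24) and (25) give
$$4\kappa^2n^2\,E\|\tilde\alpha^O-\hat\alpha^O\|^2\ge E\|\Phi(\tilde\alpha^O)-\Phi(\hat\alpha^O)\|^2\ge c_1KM/4 .$$
For all $a,g\in\mathbb R^M$, the inequality $(a_i+g_j)^2\ge a_i^2/2-g_j^2$ gives
$$\|(a,g)\|_J^2\ge Kk^3\|g\|^2+\sum_{i,j}G_{ij}(a_i+g_j)^2\ge\tfrac n2\|a\|^2 .$$
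Therefore $E\|\tilde\theta-\hat\theta_{\rm SS}\|_J^2\ge c_1KM/(32\kappa^2n)=c_1M/(32\kappa^2k)$. Together with (20), this proves the theorem. ∎
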